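# Sparse inverse covariance selection with square-root dependence on the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $-\log\det X$ plus a convex function that is separable in the entries of the $p\times p$ matrix $X$. If the solution has condition number $\kappa$, the usual bounds for accelerated gradient and splitting methods are proportional to $\kappa$. We give a method that reaches accuracy $\delta$ in $O(\sqrt\kappa\log(p\kappa/\delta))$ iterations, given bounds with ratio $\kappa$ on the eigenvalues of the solution. An iteration consists of $O(p^3)$ dense operations and one convex subproblem per column. For $\ell_1$-penalties with a prior sparsity pattern of at most $p^{4/7}$ entries per column, the subproblems add only a logarithmic factor to this cost. The same idea gives an inexact proximal Newton step with a number of sparse Hessian-vector products proportional, up to a logarithm, to the square root of the condition number of the iterate. Finally, we show that the exponent $1/2$ cannot be reduced for methods with parallelizable iterations and polylogarithmic dependence on $p$, unless comparator circuits can be evaluated in parallel time polynomially smaller than their depth.

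**Keywords** Covariance selection, graphical lasso, proximal Newton method, operator splitting, chordal sparsity

## 1 Introduction

*Sparse inverse covariance selection* is an instance of the problem

$$\text{minimize}\quad f(X)=-\log\det X+h(X),\qquad h(X)=\sum_{i,j=1}^p h_{ij}(X_{ij}),\tag{1}$$

with a positive definite variable $X\in\mathbf S^p$ and proper closed convex functions $h_{ij}=h_{ji}$. The main example is

$$h(X)=\mathbf{tr}(CX)+\sum_{i\ne j}\lambda_{ij}|X_{ij}|,\qquad \lambda_{ij}=\lambda_{ji}\in[0,\infty],\tag{2}$$

where $C$ is a sample covariance matrix and $\lambda_{ij}=\infty$ stands for the constraint $X_{ij}=0$. Weights in $\{0,\infty\}$ give Dempster's problem [9], and equal finite weights give the graphical lasso [3,12]. The combination of the two is the restricted problem of Li, Andersen, and Vandenberghe [15]. We write $N_j$ for the set of positions in column $j$ that are allowed to be nonzero, including $j$, and $d=\max_j|N_j|$.

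The method of [15] is a proximal Newton method, with steps computed by FISTA from multifrontal Hessian-vector products. The analysis there, like those in [11,25], bounds the number of outer iterations. The choice of algorithm for the subproblems is left as a question for further research.

The total work depends on conditioning. Suppose the solution satisfies

$$\alpha I\preceq X^\star\preceq\beta I,\qquad \alpha>0,\qquad \kappa=\beta/\alpha.\tag{3}$$

The Hessian of $-\log\det X$ at $X^\star$ then has eigenvalues between $\beta^{-2}$ and $\alpha^{-2}$. If the iterates satisfy similar bounds, proximal gradient methods gain a digit of accuracy in $O(\kappa^2)$ iterations [8,23]. Acceleration [17,20] or a well-tuned splitting method [13,16] reduces this to $O(\kappa)$, which is also the order of the standard bound for the subproblems in [15]. We know of no better general bound for methods that avoid factoring the Hessian. Interior-point methods depend only logarithmically on $\kappa$, but they solve equations in up to $pd$ unknowns, and their iteration bounds grow polynomially with $p$.

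In this paper we show that $\kappa$ can be replaced by $\sqrt\kappa$, the *fourth* root of the condition number of the Hessian. The gain comes from scaling the variable on one side only. In a norm of the form $\mathbf{tr}(M^TZ^{-1}M)^{1/2}$ on nonsymmetric matrices, the proximal operator of $h$ separates into $p$ column problems. For (2) these are lasso problems with at most $d$ variables. There are three results.

- Given bounds (3), problem (1) is solved to accuracy $\delta$ in $O(\sqrt\kappa\log(p\kappa/\delta))$ iterations. Each requires $p$ column problems and $O(p^3)$ other operations. Nothing is assumed about the conditioning of the iterates (theorem 3).
- For (2), a step that satisfies the acceptance criterion of [15] is computed with $O(\sqrt\kappa\log(2\kappa))$ sparse Hessian-vector products and sets of column problems. Here $\kappa$ refers to the current iterate (theorem 4).
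- Instances of (2) with $d\le22$ and $\kappa=O(\ell^2)$ evaluate arbitrary comparator circuits of depth $\ell$. This gives a conditional lower bound with the same exponent $1/2$ (theorem 5).

Several ingredients are known. The basic iteration is the Peaceman–Rachford method [16], and splitting methods with a spectral step for the log-determinant appear in [24]. Restarting at an average is used for linear programs in [2]. Column lasso problems are the building block of [3,12,19]. The method of section 4 is an accelerated additive Schwarz method in the sense of [22,27]. The new elements are the one-sided scaling, the bounds of theorem 1, and their use in a global analysis.

Section 2 proves these bounds. Section 3 describes the splitting method, section 4 the computation of proximal Newton steps, and section 5 the lower bound. Operation counts refer to real arithmetic, with a symmetric eigendecomposition counted as $O(p^3)$ operations.

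## 2 Distance to the solution

We assume throughout that (1) has a solution $X^\star$, and write $W^\star=(X^\star)^{-1}$.

### 2.1 Self-concordance

The function $g(X)=-\log\det X$ is self-concordant. Its local norm and the dual norm are

$$\|V\|_X=\|X^{-1/2}VX^{-1/2}\|_F,\qquad \|R\|_X^*=\|X^{1/2}RX^{1/2}\|_F.$$

With $\omega(u)=u-\log(1+u)$ and its conjugate $\omega^*(u)=-u-\log(1-u)$, we have

$$\omega(\|V\|_X)\le g(X+V)-g(X)+\mathbf{tr}(X^{-1}V)\le\omega^*(\|V\|_X),\tag{4}$$

where the second inequality requires $\|V\|_X<1$ [20, theorems 4.1.7 and 4.1.8]. We also use the following estimates from [15, section 2.1]:

$$\omega(u)\ge\frac{u^2}{2(1+u)}\quad(u\ge0),\qquad \omega^*(u)\le\frac{u^2}2+u^3\le u^2\quad(0\le u\le\tfrac12).\tag{5}$$

If $R\in\partial f(X)$, then (4) gives $f(X+V)\ge f(X)-\|R\|_X^*\|V\|_X+\omega(\|V\|_X)$. Minimizing the right-hand side shows that

$$f(X)-f(X^\star)\le(\|R\|_X^*)^2\qquad\text{if }\|R\|_X^*\le1/2.\tag{6}$$

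### 2.2 Nonsymmetric arguments

The formula for $h$ in (1) defines a function on $\mathbf R^{p\times p}$ that is a sum of functions of the columns. Let $\operatorname{sym}M=(M+M^T)/2$. Since $h$ is convex and $h(M)=h(M^T)$,

$$h(M)\ge h(\operatorname{sym}M).\tag{7}$$

Optimality of $X^\star$ means that $W^\star$ is a subgradient at $X^\star$ of the restriction of $h$ to $\mathbf S^p$. By (7),

$$h(M)\ge h(X^\star)+\mathbf{tr}(W^\star(M-X^\star))\qquad\text{for all }M\in\mathbf R^{p\times p}.$$

Hence $W^\star\in\partial h(X^\star)$ also holds on $\mathbf R^{p\times p}$.

### 2.3 One-sided bounds

We measure the error of a matrix $Z\succ0$ by the symmetrized Bregman distance

$$J(Z)=\mathbf{tr}\big((Z-X^\star)(W^\star-Z^{-1})\big)=\mathbf{tr}(ZW^\star)+\mathbf{tr}(Z^{-1}X^\star)-2p.$$

The second expression shows that $J$ is convex. It also shows that $J(Z)=\sum_i(\mu_i-1)^2/\mu_i$, where the $\mu_i$ are the eigenvalues of $ZW^\star$. In particular,

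$$J(Z)\le1/2\quad\Longrightarrow\quad X^\star/2\preceq Z\preceq2X^\star.\tag{8}$$

The next theorem bounds the primal and dual errors in norms defined by $Z$, with constants that do not depend on $Z$.

**Theorem 1** *Suppose (3) holds and $Z\succ0$. Define $D=Z-X^\star$ and $N=W^\star-Z^{-1}$. Then*

$$\mathbf{tr}(DZ^{-1}D)\le\beta J(Z),\qquad \mathbf{tr}(NZN)\le J(Z)/\alpha.$$

*Proof* We have $N=Z^{-1}DW^\star$ and $D=ZNX^\star$. Substituting each in $J(Z)=\mathbf{tr}(DN)$ gives

$$J(Z)=\mathbf{tr}\big((DZ^{-1}D)W^\star\big)=\mathbf{tr}\big((NZN)X^\star\big).$$

The matrices $DZ^{-1}D$ and $NZN$ are positive semidefinite, $W^\star\succeq I/\beta$, and $X^\star\succeq\alpha I$. □

## 3 Splitting method with one-sided scaling

The method keeps a nonsymmetric copy $M$ of the variable for the term $h$ and a symmetric copy $X$ for the term $g$. The copies carry different norms, chosen so that both proximal operators are tractable. The norms are fixed during a *cycle* and updated between cycles.

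**Algorithm 3.1.** *One cycle of the splitting method.*

Input: A matrix $Z\succ0$, a scalar $t>0$, a positive integer $T$, and a tolerance $\eta\ge0$.

Set $G=(tZ)^{-1/2}$, $U=Z+tI$, and $V=Z-tI$. For $k=0,\ldots,T-1$:

1. Compute a matrix $M$ with $\|G(M-\hat M)\|_F\le\eta$, where
$$\hat M=\mathop{\rm argmin}_{Y\in\mathbf R^{p\times p}}\Big(h(Y)+\tfrac12\|G(Y-U)\|_F^2\Big).$$
2. Compute the solution $X_k\succ0$ of $G(X_k-V)G=X_k^{-1}$.
3. With $A=2M-U$ and $B=2X_k-V$, compute the solution $S\in\mathbf S^p$ of
$$G^2S+2GSG+SG^2=G^2A+A^TG^2+2GBG,\tag{9}$$
and set $U:=2S-A$, $V:=2S-B$.

Return $Z^+=(X_0+\cdots+X_{T-1})/T$.

Step 1 separates into $p$ column problems. By strong convexity, the tolerance is met if their errors in function value add up to at most $\eta^2/2$. The solution in step 2 is

$$X_k=G^{-1/2}\chi(G^{1/2}VG^{1/2})G^{-1/2},\qquad \chi(v)=\tfrac12\big(v+\sqrt{v^2+4}\big),$$

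with $\chi$ applied to the eigenvalues. In an eigenbasis of $G$ with eigenvalues $g_i$, the left-hand side of (9) has entries $(g_i+g_j)^2S_{ij}$. Steps 2 and 3 therefore cost $O(p^3)$ operations.

### 3.1 Progress in one cycle

**Theorem 2** *Suppose (3) holds and $t=\sqrt{\alpha\beta}$. For every $Z\succ0$, the output of algorithm 3.1 satisfies*

$$J(Z^+)^{1/2}\le\Big(\frac{\sqrt\kappa}{T}\,J(Z)\Big)^{1/2}+\eta\sqrt T.$$

*Proof* We use the inner product

$$\langle(M,X),(M',X')\rangle=\mathbf{tr}(M^TG^2M')+\mathbf{tr}(XGX'G)$$

on $\mathbf R^{p\times p}\times\mathbf S^p$, and its norm $\|\cdot\|$. Define $\mathcal V=\{(S,S)\mid S\in\mathbf S^p\}$. Equation (9) says that $(A-S,B-S)$ is orthogonal to $\mathcal V$. Step 3 therefore reflects $(A,B)$ about $\mathcal V$, and this reflection is an isometry.

For symmetric $N$, the pair

$$\nu(N)=(G^{-2}N,\,-G^{-1}NG^{-1})$$

is orthogonal to $\mathcal V$. Let $x^\star=(X^\star,X^\star)$ and $u^\star=x^\star+\nu(W^\star)$. The reflection maps $2x^\star-u^\star$ to $u^\star$. We write $u_k$ for the pair $(U,V)$ at the start of iteration $k$, and $r_k=\|u_k-u^\star\|$.

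We first bound $r_0$. Since $G^{-2}=tZ$, the initial pair is $u_0=(Z,Z)+\nu(Z^{-1})$. In the notation of theorem 1,

$$u_0-u^\star=(D,D)-\nu(N),$$

and the two terms are orthogonal. The inequality $2g_ig_j\le g_i^2+g_j^2$ gives $\mathbf{tr}(DGDG)\le\mathbf{tr}(DG^2D)$. The same holds with $N$ and $G^{-1}$ in place of $D$ and $G$. Hence, by theorem 1,

$$r_0^2\le\frac2t\,\mathbf{tr}(DZ^{-1}D)+2t\,\mathbf{tr}(NZN)\le2\Big(\frac\beta t+\frac t\alpha\Big)J(Z)=4\sqrt\kappa\,J(Z).\tag{10}$$

Next consider iteration $k$. Define

$$x=(\hat M,X_k),\qquad a=x-x^\star,\qquad b=(u_k-x)-(u^\star-x^\star).$$

The conditions in steps 1 and 2 are $G^2(U-\hat M)\in\partial h(\hat M)$ and $G(V-X_k)G=-X_k^{-1}$. Therefore

$$\begin{aligned}\langle a,b\rangle&=\mathbf{tr}\big((\hat M-X^\star)^T(G^2(U-\hat M)-W^\star)\big)+\mathbf{tr}\big((X_k-X^\star)(W^\star-X_k^{-1})\big)\\&\ge J(X_k).\end{aligned}$$

The inequality uses monotonicity of $\partial h$ on $\mathbf R^{p\times p}$ and section 2.2.

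We have $u_k-u^\star=a+b$ and $(2x-u_k)-(2x^\star-u^\star)=a-b$. Replacing $\hat M$ by $M$ changes $2x-u_k$ by at most $2\eta$ in norm. Thus

$$r_{k+1}\le\|a-b\|+2\eta\le\big(r_k^2-4J(X_k)\big)^{1/2}+2\eta.$$

Let $s_k=r_k+2\eta(T-k)$. Adding $2\eta(T-k-1)$ to both sides and squaring gives $s_{k+1}^2\le s_k^2-4J(X_k)$. Summing over $k$ and using convexity of $J$, we obtain

$$4T\,J(Z^+)\le4\sum_{k=0}^{T-1}J(X_k)\le(r_0+2\eta T)^2.$$

The result follows from (10). □

### 3.2 Global complexity

The matrices $Z$ need not lie in $\mathbf{dom}\,h$. A final proximal gradient step restores feasibility and supplies a certificate of accuracy. In the following, $\operatorname{prox}$ is the Euclidean proximal operator, which acts entrywise.

**Algorithm 3.2.** *Restarted splitting method.*

Input: Bounds $0<\alpha\le\beta$ and an accuracy $\delta\in(0,1/4]$.

Set $\kappa=\beta/\alpha$, $t=\sqrt{\alpha\beta}$, $T=\lceil4\sqrt\kappa\rceil$, $\epsilon=\delta/(200\kappa^4)$, and $\eta=\frac14\sqrt{\epsilon/T}$.

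1. Starting at $Z=tI$, make $K=\lceil\log_4(8p\sqrt\kappa/\epsilon)\rceil$ updates $Z:=Z^+$ by algorithm 3.1.
2. Return $X=\operatorname{prox}_{\alpha^2h}(Z+\alpha^2Z^{-1})$ and, if $X\succ0$, the residual
$$R=Z^{-1}-X^{-1}+(Z-X)/\alpha^2.$$

**Theorem 3** *If (3) holds, then the output of algorithm 3.2 satisfies*

$$X\in\mathbf{dom}\,f,\qquad R\in\partial f(X),\qquad \|R\|_X^*\le\sqrt\delta,\qquad f(X)-f(X^\star)\le\delta.$$

*The total number of iterations is $KT=O(\sqrt\kappa\log(p\kappa/\delta))$.*

*Proof* Initially $J(tI)\le pt/\alpha+p\beta/t=2p\sqrt\kappa$. By theorem 2, each cycle gives

$$J(Z^+)^{1/2}\le\tfrac12J(Z)^{1/2}+\tfrac14\sqrt\epsilon.$$

After $K$ cycles, $J(Z)^{1/2}\le2^{-K}(2p\sqrt\kappa)^{1/2}+\frac12\sqrt\epsilon\le\sqrt\epsilon$.

From (8) and theorem 1 we now have $\|Z-X^\star\|_F^2\le2\beta^2\epsilon$ and $\|Z^{-1}-W^\star\|_F^2\le2\epsilon/\alpha^2$. The Frobenius distance between $Z+\alpha^2Z^{-1}$ and $X^\star+\alpha^2W^\star$ is therefore at most $e=3\beta\sqrt\epsilon$. Note that $e\le\alpha/2$.

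The proximal operator maps these two matrices to $X$ and $X^\star$. The matrix $\Lambda=Z^{-1}+(Z-X)/\alpha^2$ is a subgradient of $h$ at $X$. Since $\operatorname{prox}$ and $I-\operatorname{prox}$ are nonexpansive,

$$\|X-X^\star\|_F\le e,\qquad\|\Lambda-W^\star\|_F\le e/\alpha^2.$$

It follows that $(\alpha/2)I\preceq X\preceq(3\beta/2)I$ and $\|X^{-1}-W^\star\|_F\le2e/\alpha^2$. Hence $R=\Lambda-X^{-1}\in\partial f(X)$, and

$$\|R\|_X^*\le\frac{3\beta}2\cdot\frac{3e}{\alpha^2}=13.5\,\kappa^2\sqrt\epsilon\le\sqrt\delta.$$

The bound on $f(X)$ follows from (6). □

*Unknown eigenvalues.* It is enough to know one number $t_0$ between the extreme eigenvalues of $X^\star$. For (2) we can take $t_0=1/C_{11}$, because $W^\star_{11}=C_{11}$. For $k=1,2,\ldots$ and $l=0,\ldots,k$, run algorithm 3.2 with $\alpha=4^{-l}t_0$ and $\beta=4^{k-l}t_0$. Stop as soon as $X\succ0$ and $\|R\|_X^*\le\sqrt\delta$. By (6), this test is valid whether or not the guessed bounds are correct.

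Let $\kappa$ be the actual condition number of $X^\star$. Once $4^k\ge4\kappa$, one of the guesses satisfies (3). The search therefore increases the iteration bound by a factor $O(\log(2\kappa))$.

*Arithmetic cost.* For (2), the $j$th column problem has $|N_j|$ variables. Its Hessian $(G^2)_{N_jN_j}$ is constant during a cycle.

For Dempster's problem the column problems are linear equations, and one factorization per column and cycle is sufficient. The total cost of algorithm 3.2 is

$$O\big((p^3\sqrt\kappa+pd^3)\log(p\kappa/\delta)\big).$$

With an $\ell_1$-penalty, the dual of a column problem is a quadratic program over a box. A standard interior-point method solves it in $O(d^{3.5})$ operations, times a factor logarithmic in the data and the tolerance [20, chapter 4]. If $d\le p^{4/7}$, the total cost is $p^3\sqrt\kappa$ up to logarithmic factors.

For the unrestricted graphical lasso, step 1 consists of $p$ lasso problems of order $p$, as does one sweep of the method in [12]. In that case step 1 can dominate the cost, and the improvement is in the number of iterations only.

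### 3.3 Semidefinite programs

Theorem 3 also applies to the central path of the problem

$$\text{minimize}\quad h(X)\qquad\text{subject to}\quad X\succeq0.\tag{11}$$

Examples are positive semidefinite completion problems and semidefinite relaxations with bounds on the entries. The standard bound for smoothing methods is $O(1/\varepsilon)$ iterations [21]. We obtain $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations of algorithm 3.1, assuming only primal and dual strict feasibility.

**Corollary 1** *Suppose we are given $\bar X\succ0$ in $\mathbf{dom}\,h$, a matrix $\bar W\succ0$, and a number $c$ with $h(X)\ge\mathbf{tr}(\bar WX)-c$ on $\mathbf S^p$. Let $\varepsilon\in(0,1]$ and define*

$$b=h(\bar X)+c+1,\qquad\kappa=\frac{2pb^2}{\varepsilon\,\lambda_{\min}(\bar X)\lambda_{\min}(\bar W)}.$$

*Then algorithm 3.2 finds a feasible $\varepsilon$-suboptimal point of (11) in $O(\sqrt\kappa\log(2p\kappa))$ iterations.*

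*Proof* Let $\mu=\varepsilon/(2p)$. The lower bound on $h$ implies that $g+h/\mu$ has a minimizer $X_\mu$. The matrix $W_\mu=\mu X_\mu^{-1}$ is a subgradient of $h$ at $X_\mu$, so

$$h(\bar X)\ge h(X_\mu)+\mathbf{tr}(W_\mu\bar X)-\mu p\ge\mathbf{tr}(\bar WX_\mu)+\mathbf{tr}(W_\mu\bar X)-c-1.$$

Both traces on the right are therefore at most $b$. Hence $X_\mu$ satisfies (3) with $\alpha=\mu\lambda_{\min}(\bar X)/b$ and $\beta=b/\lambda_{\min}(\bar W)$.

Apply theorem 3 to $h/\mu$ with $\delta=1/4$. Then $\Lambda=\mu(X^{-1}+R)\in\partial h(X)$ and $0\preceq\Lambda\preceq2\mu X^{-1}$. For every $Y\succeq0$,

$$h(Y)\ge h(X)+\mathbf{tr}(\Lambda(Y-X))\ge h(X)-2\mu p=h(X)-\varepsilon.\qquad\square$$

## 4 Proximal Newton step for chordal patterns

Algorithm 3.1 works with dense matrices. We now show that the one-sided scaling can also be used in the sparse setting of [15].

Let $h$ be given by (2). Let $E'$ be a chordal pattern in which every set $N_j$ is complete. If the prior pattern has a chordal extension with cliques of size at most $\tau$, there is such an $E'$ with cliques of size at most $d\tau$. It is obtained by replacing every vertex $j$ in a clique tree by the set $N_j$.

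Let $\Pi$ be the projection on the space $\mathbf S^p_{E'}$ of symmetric matrices with pattern $E'$. Fix $X\in\mathbf{dom}\,f$ and write $\Sigma=X^{-1}$. The matrix $\Pi(\Sigma)$, which contains all the blocks $\Sigma_{N_jN_j}$, and the Hessian-vector products $\mathcal H(V)=\Pi(\Sigma V\Sigma)$ can be computed at a cost of the order of one sparse Cholesky factorization [1,26].

The proximal Newton step $V^\star$ minimizes

$$q(V)=-\mathbf{tr}(\Sigma V)+\tfrac12\|V\|_X^2+h(X+V)$$

over $\mathbf S^p_{E'}$. This subproblem is solved by FISTA in [15] and by coordinate descent in [14]. The criterion of [15, equation (17)] accepts an approximation $V$ if a residual $R$ is known with

$$R\in-\Pi(\Sigma)+\mathcal H(V)+\partial h(X+V),\qquad \mathbf{tr}(R\,\mathcal H^{-1}(R))^{1/2}\le(1-\theta)\|V\|_X.\tag{12}$$

**Theorem 4** *Suppose bounds $\alpha I\preceq X\preceq\beta I$ with $\alpha>0$ are given. Let $\kappa=\beta/\alpha$ and $\theta\in(0,1)$. A pair $V,R$ that satisfies (12) can be computed in*

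$$\lceil4\sqrt\kappa\rceil\,\Big\lceil\log_2\frac{4\kappa^2}{1-\theta}\Big\rceil$$

*iterations, followed by one proximal gradient step. Each iteration requires one evaluation of $\mathcal H$ and the exact solution of $p$ lasso problems with at most $d$ variables.*

*Proof* Let $\mathcal M$ be the space of matrices, not necessarily symmetric, with $j$th column supported on $N_j$. We give it the norm $|M|=\|\Sigma^{1/2}M\|_F$ and define

$$Q(M)=\tfrac12\|\operatorname{sym}M\|_X^2-\mathbf{tr}(\Sigma M)+h(X+M).$$

By (7), $Q(M)\ge q(\operatorname{sym}M)$, with equality for symmetric $M$. Hence $V^\star$ minimizes $Q$. For $M\in\mathcal M$ and symmetric $D\in\mathcal M$,

$$\|\operatorname{sym}M\|_X^2\le\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2\le|M|^2/\alpha,\qquad|D|^2\le\beta\|D\|_X^2.\tag{13}$$

The quadratic term of $Q$ is therefore $(1/\alpha)$-smooth in the norm $|\cdot|$.

Apply FISTA to $Q$ in this norm. An iteration at a point $Y$ minimizes

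$$\mathbf{tr}\big((\mathcal H(\operatorname{sym}Y)-\Sigma)M\big)+h(X+M)+\frac1{2\alpha}|M-Y|^2$$

over $M\in\mathcal M$. This separates into column problems with Hessians $\Sigma_{N_jN_j}/\alpha$.

Suppose the starting point $V_0$ is symmetric, and let $M_k$ be the $k$th iterate. Strong convexity of $q$, the FISTA estimate [4, theorem 10.34], and (13) give

$$\tfrac12\|\operatorname{sym}M_k-V^\star\|_X^2\le Q(M_k)-Q(V^\star)\le\frac{2|V_0-V^\star|^2}{\alpha(k+1)^2}\le\frac{2\kappa\|V_0-V^\star\|_X^2}{(k+1)^2}.$$

Restarting at $\operatorname{sym}M_k$ after $k=\lceil4\sqrt\kappa\rceil$ iterations thus halves the error. We begin at zero. After the stated number of iterations we have a symmetric $\tilde V$ with

$$\|\tilde V-V^\star\|_X\le\epsilon\|V^\star\|_X,\qquad\epsilon=\frac{1-\theta}{4\kappa^2}.$$

The residual is obtained as in [15, section 5.2]. Define

$$V=\operatorname{prox}_{\alpha^2h}\big(X+\tilde V-\alpha^2(\mathcal H(\tilde V)-\Pi(\Sigma))\big)-X,\qquad R=(\alpha^{-2}I-\mathcal H)(\tilde V-V).$$

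The inclusion in (12) is the optimality condition of this proximal step.

The eigenvalues of $\mathcal H$ lie in $[\beta^{-2},\alpha^{-2}]$. The map $\tilde V\mapsto V$ is therefore nonexpansive in the Frobenius norm, and it fixes $V^\star$. So both $\tilde V$ and $V$ are within Frobenius distance $\beta\epsilon\|V^\star\|_X$ of $V^\star$. It follows that

$$\mathbf{tr}(R\,\mathcal H^{-1}(R))^{1/2}\le\beta\|R\|_F\le2\kappa^2\epsilon\|V^\star\|_X=\tfrac12(1-\theta)\|V^\star\|_X$$

and $\|V\|_X\ge(1-\kappa\epsilon)\|V^\star\|_X\ge\frac12\|V^\star\|_X$. This proves (12). □

Bounds $\alpha$ and $\beta$ within a factor two of the extreme eigenvalues of $X$ can be found with $O(\log(2\kappa))$ trial Cholesky factorizations, by halving and doubling $X_{11}$.

Theorem 4 can be combined with the local analysis in [15, section 3.1]. If $\theta=0.9$ and an accepted step has $\|V\|_X<1/4$, then with unit stepsizes the norms of the later steps decrease geometrically. All later iterates are then within a constant factor of $X^\star$ in the semidefinite order. This phase therefore reaches accuracy $\delta$ with

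$$O\big(\sqrt\kappa\,\log(2\kappa)\log(1/\delta)\big)$$

multifrontal operations and sets of column problems, where $\kappa$ is the condition number of $X^\star$.

## 5 Reduction from comparator circuits

A *comparator circuit* of depth $\ell$ acts on a vector of bits, one for each wire. Each of its $\ell$ layers is a set of disjoint ordered pairs of wires. The first wire of a pair receives the larger of the two bits, and the second receives the smaller. It is conjectured that such circuits cannot be evaluated in polylogarithmic time with polynomially many processors [5,18].

Circuits are classically encoded as linear programs to prove parallel hardness [10]. The reduction below also controls the condition number, independently of the number of wires.

**Theorem 5** *Consider a comparator circuit with $m$ wires and depth $\ell\ge1$, together with an input and an output wire. In polylogarithmic parallel time one can construct an instance of (1)–(2), indices $i,j$, and a number $\varepsilon\ge1/(1000p^2)$ with the following properties.*

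- *The dimensions satisfy $p\le12m(\ell+1)$ and $d\le22$. The matrix $C$ is positive definite, and the finite data are rational numbers with $O(\log p)$ bits.*
- *The condition number of $X^\star$ is at most $10^5\ell^2$.*
- *If $f(X)-f(X^\star)\le\varepsilon^2/400$, then the output bit is one if and only if $(X^{-1})_{ij}>\varepsilon/4$.*

*Proof* We first arrange that every wire is used in every layer. Give each wire a partner that carries a zero. An idle wire is compared with its partner, and the partners of two compared wires are compared with each other. There are now $w=2m$ wires.

Let $x^k\in\{0,1\}^w$ be the values after layer $k$. Let $H_k$ map the two entries of each pair in layer $k$ to their sum and their difference. Then

$$H_k^TH_k=2I,\qquad H_kx^k=|H_kx^{k-1}|,\qquad\|x^k\|=\|x^0\|.\tag{14}$$

*A quadratic program.* Let $y=(y^0,\ldots,y^\ell)\in\mathbf R^n$, where $n=w(\ell+1)$. Write the inequalities

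$$H_ky^k\pm H_ky^{k-1}\ge0,\qquad k=1,\ldots,\ell,$$

as $Ay\ge0$. The matrix $A$ has $2w\ell$ rows. Each row has four entries $\pm1$, and each column has at most eight nonzeros. Define $\sigma=1/(5\ell)$ and $\gamma=\sigma^2(8+\sigma^2)$. We minimize

$$P(y)=\|y\|^2+\gamma^{-1}\|(-Ay)_+\|^2\qquad\text{subject to }y^0=x^0.$$

The rows of layer $k$ contribute at least $\|(|H_ky^{k-1}|-H_ky^k)_+\|^2$ to $\|(-Ay)_+\|^2$. By the triangle inequality, this is at least $2(\|y^{k-1}\|-\|y^k\|)_+^2$. Therefore

$$P(y)\ge\pi(\|y^0\|,\ldots,\|y^\ell\|),\qquad\pi(a)=\sum_{k=0}^\ell a_k^2+\frac2\gamma\sum_{k=1}^\ell(a_{k-1}-a_k)_+^2.$$

Let $a$ minimize $\pi$ subject to $a_0=1$. Its entries lie in $[0,1]$, since clipping does not increase $\pi$. By homogeneity, $P(y)\ge\|x^0\|^2\pi(a)$. By (14), equality holds for

$$y^k=a_kx^k.\tag{15}$$

Since $P$ is strictly convex, (15) is its only minimizer.

Comparison with the vector of ones gives $\pi(a)\le\ell+1$, so $\min P\le n$. The Cauchy–Schwarz inequality then gives $(1-a_\ell)^2\le\gamma\ell^2/2<1/4$. Hence $a_\ell>1/2$.

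*The matrix problem.* Let $B$ be the entrywise absolute value of $A$, and define

$$L_1=\begin{bmatrix}I&0\\A&\sigma I\end{bmatrix},\qquad L_2=\begin{bmatrix}I&0\\B&\sigma I\end{bmatrix},\qquad W_0=\begin{bmatrix}L_1L_1^T&0\\0&L_2L_2^T\end{bmatrix}.$$

The order of $W_0$ is $p=2(n+2w\ell)\le6n$. Since $A$ and $B$ have spectral norm at most $\sqrt{32}$,

$$(\sigma^2/49)I\preceq W_0\preceq49I.\tag{16}$$

Each block of $W_0$ is indexed by the variables $i$ and the rows $r$ of $A$. We call two distinct variables *neighbors* if they occur in a common row. A variable has at most six neighbors. Let $\mathcal K$ be the set of matrices $\Delta\in\mathbf S^p$, with off-diagonal block $F$, that satisfy the following conditions.

1. The two diagonal blocks vanish on their diagonals, at pairs of neighbors, and at pairs $(i,r)$ with $A_{ri}\ne0$.
2. $F_{ij}=0$ for neighbors $i,j$, and $F_{ii}=x^0_i$ for the variables in $y^0$.
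3. $0\le F_{rr}\le4$ for every row $r$.

Let $\Delta_0$ be the element of $\mathcal K$ with $F_{rr}=2$ and all unconstrained entries zero. Take $\varepsilon=1/(1000n^2)$ and $C=W_0+\varepsilon\Delta_0$. Set the weights equal to zero at the positions in conditions 1 and 2, to $2\varepsilon$ at the positions in condition 3, and to infinity elsewhere. Then $d\le22$. Since $\|\Delta_0\|_2\le2$ and $n\ge2\ell$, (16) implies that $C\succ0$. In particular, $X^\star$ exists.

The set $W_0+\varepsilon\mathcal K$ is the box $\{W\mid|W_{ij}-C_{ij}|\le\lambda_{ij}\}$, with $\lambda_{ii}=0$, and $h$ is its support function. The condition $W^\star\in\partial h(X^\star)$ says that $W^\star$ maximizes $\mathbf{tr}(X^\star W)$ over the box. Since $\nabla g(W^\star)=-X^\star$, it follows that $W^\star$ minimizes $g$ over the box.

*The quadratic approximation.* Let $\hat\Delta$ minimize $\|\Delta\|_{W_0}$ over $\mathcal K$. Its diagonal blocks are zero, because the squared norm separates over the blocks. For the remaining block, write $F=L_1YL_2^T$, so that $\|\Delta\|_{W_0}^2=2\|Y\|_F^2$.

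For variables $i,j$ we have $F_{ij}=Y_{ij}$. With $y_i=Y_{ii}$, condition 2 gives

$$F_{rr}=(Ay)_r+\sigma\sum_iA_{ri}Y_{ir}+\sigma\sum_iB_{ri}Y_{ri}+\sigma^2Y_{rr}.$$

The last three terms are a linear form with squared norm $\gamma$, in entries of $Y$ that occur in no other constraint. If the bounds $F_{rr}\le4$ are omitted, the minimum of $\|Y\|_F^2$ for given $y$ is therefore $P(y)$. It is attained with $F_{rr}=\max\{0,(Ay)_r\}$. At the point (15) the omitted bounds hold. We conclude that $\|\hat\Delta\|_{W_0}^2\le2n$, and that the entries $F_{ii}$ of $\hat\Delta$ are given by (15).

*The approximation error.* Write $W^\star=W_0+\varepsilon\Delta$, and let

$$u=\varepsilon\|\Delta\|_{W_0},\qquad v=\varepsilon\|\hat\Delta\|_{W_0}\le10^{-3}.$$

The matrix $W_0^{-1}$ is supported on the positions in condition 1, so it is orthogonal to $\mathcal K$. From $g(W^\star)\le g(W_0+\varepsilon\hat\Delta)$ and (4) we obtain $\omega(u)\le\omega^*(v)$. By (5),

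$$u^2\le(1+u)(1+2v)v^2.$$

This implies first $u\le2v$ and then $u^2\le v^2+5v^3$. The bound on $u$ and (16) give the stated condition number. Since $\hat\Delta$ is the projection of zero on $\mathcal K$,

$$\|\Delta-\hat\Delta\|_{W_0}^2\le\frac{u^2-v^2}{\varepsilon^2}\le5\varepsilon(2n)^{3/2}<\frac1{64}.$$

Let $i,j$ be the two copies of the output variable in $y^\ell$. The diagonal entries of $W_0$ and $W^\star$ at these indices equal one, so $|\Delta_{ij}-\hat\Delta_{ij}|<1/8$. Hence $W^\star_{ij}>3\varepsilon/8$ if the output bit is one, and $W^\star_{ij}<\varepsilon/8$ otherwise.

Finally, let $\rho=\|X-X^\star\|_{X^\star}$. By (4), $\omega(\rho)\le f(X)-f(X^\star)\le\varepsilon^2/400$, so $\rho\le\varepsilon/10$. Therefore

$$|(X^{-1})_{ij}-W^\star_{ij}|\le\frac{\rho}{1-\rho}<\frac\varepsilon8.\qquad\square$$

Suppose an algorithm solves these instances with polynomially many processors in parallel time $\kappa^c$, times a factor polylogarithmic in the input size and the accuracy. By theorem 5, it evaluates every comparator circuit of depth $\ell$ in parallel time $\ell^{2c}$, times a factor polylogarithmic in the size of the circuit.

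Polylogarithmic dependence on $\kappa$ would thus refute the conjecture in [5,18]. Any exponent $c<1/2$ would give a polynomial improvement over layer-by-layer evaluation for all comparator circuits. We know of no such improvement, but its impossibility is an unproved assumption that is stronger than the conjecture.

The conclusion applies to the iteration count of any method whose iterations take polylogarithmic parallel time. Such iterations may include matrix products, inverses, and the exact solution of Newton equations [6]. Apart from rounding errors, which we have not analyzed, algorithm 3.1 is of this kind when $d$ is bounded.

## 6 Conclusion

We have shown that log-determinant problems with entrywise convex penalties can be solved in $O(\sqrt\kappa\log(p\kappa/\delta))$ iterations, each consisting of dense matrix operations and independent column problems. The bound is global and depends only on eigenvalue bounds for the solution. The same scaling reduces the bound on the number of multifrontal Hessian evaluations per proximal Newton step from order $\kappa$ to order $\sqrt\kappa$, up to logarithms. Under the assumption stated in section 5, the exponent is optimal for parallelizable iterations, even with a bounded number of entries per column.

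Two questions remain open. The global method uses dense eigendecompositions, while the sparse result covers individual Newton steps and the local phase. A global bound of order $\sqrt\kappa$ with multifrontal operations alone, as used in [7,15], would combine the two. It is also not known whether the unrestricted graphical lasso admits such a bound with $O(p^3)$ operations per iteration.
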